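\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,natbib,hyperref}
\usepackage[boxed]{algorithm2e}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Vs}{\mathcal{V}_{\mathrm{supp}}}
\newcommand{\Vm}{\mathcal{V}_{\mathrm{mean}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Sw}{\mathsf{S}}
\newcommand{\pomd}{\textsc{Paired-OMD}}
\newcommand{\bexp}{\textsc{Bucketed-EXP3}}
\newcommand{\meas}{\textsc{Measure}}
\newcommand{\bet}{\textsc{Bet}}

\begin{document}
\title{Adversarial Bandits with Temporal Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
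In a bandit with impairment, a play is rewarded only if the same arm appears often enough in a window of $W$ recent rounds. We determine the minimax regret of this problem against an oblivious adversary, up to logarithmic factors, jointly in the number of arms $K$, the horizon $T$, the window and the degree of impairment. Impairment resembles a switching cost, and switching costs force regret of order $T^{2/3}$. We show that this analogy fails exactly when the window has room for two arms. If at most $d$ repetitions are needed, the regret grows as $T^{2/3}$ for $W<2d$ and as $\sqrt T$ for $W\ge 2d$, for every $K$. The full rate is the smaller of $T$ and
\[
\sqrt{KT}+Kd\sqrt{1+T/(W+Kd)}+\big(K(2d-W)_+\big)^{1/3}T^{2/3}.
\]
We also give matching bounds when only the expected number of repetitions is known.
\end{abstract}

\section{Introduction}

A multi-armed bandit (MAB) algorithm learns by moving between arms. In some applications an arm pays only after it has been repeated: an advertisement has to be seen several times, and a skill has to be kept in practice. \citet{at18} modeled this as \emph{impairment}. A play accrues its reward only if the number of recent plays of that arm reaches a random threshold. They gave algorithms for i.i.d.\ rewards when either the support or the mean of the threshold is known. They also introduced \emph{bucketing}, in which the learner rotates through a set of arms small enough for all of them to keep paying. Their open questions include tight lower bounds and the use of buckets when only the mean is known.

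With i.i.d.\ rewards, arms can be sampled in long separate runs, so impairment costs only an additive term. Rewards in these applications drift, however, and two arms can then be compared only if both are observed at about the same time. We therefore study arbitrary reward sequences. To our knowledge, the only earlier guarantee here comes from mini-batching \citep{adt12}, which gives regret of order $(Kd)^{1/3}T^{2/3}$ for thresholds bounded by $d$. One might expect this to be optimal. Impairment has been likened to a large switching cost \citep{at18,at20}, and the exponent $2/3$ is unavoidable under switching costs \citep{ddkp14}. Moreover, when $K$ is large, most arms lie outside any bucket, and the learner must pay each time it wants to look at one of them.

We show that buckets of just two arms restore the exponent $1/2$, and we find the optimal regret for every window length.

\subsection{Our Results and Techniques}

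Theorems~\ref{thm:supp} and~\ref{thm:mean} give matching upper and lower bounds in both settings of \citet{at18}. Table~\ref{tab:results} lists the regimes. The change of exponent is sharp. For example, if two plays are required, the regret has order $T^{2/3}$ with a window of three rounds and order $\sqrt T$ with a window of four. The table also shows what bucket capacity is worth. Room for two arms changes the exponent, and further room gains at most logarithmic factors until all $K$ arms fit.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||c|c|}
\hline
Setting & Window & Minimax regret\\
\hline
Thresholds at most $d$ & $W<2d$ & $\sqrt{KdT}+(K(2d-W))^{1/3}T^{2/3}$\\
($T\ge Kd$) & $2d\le W\le Kd$ & $\sqrt{KdT}$\\
 & $Kd\le W\le Kd^2$ & $Kd+Kd\sqrt{T/W}$\\
 & $W\ge Kd^2$ & $Kd+\sqrt{KT}$\\
\hline
Mean at most $\mu$ & $W\le\sqrt{\mu T/K}$ & $(K\mu^2/W)^{1/3}T^{2/3}$\\
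($T\ge K\mu$) & $\sqrt{\mu T/K}\le W\le\sqrt{K\mu T}$ & $\sqrt{K\mu T}$\\
 & $W\ge\sqrt{K\mu T}$ & $K\mu+\sqrt{KT}+K\mu T/W$\\
\hline
\end{tabular}
\caption{Minimax regret, up to powers of $\log T$.}
\label{tab:results}
\end{table}

Our first algorithm, \pomd, holds two arms in each phase. It either measures their reward difference or bets that the difference seen so far will persist. Long phases give estimates with large second moments, which is the usual source of $T^{2/3}$. We design the measurement so that its second moment is large only on reward sequences where the bet is profitable. The hardest case is a window slightly shorter than $2d$. There we measure with a square wave of random frequency and bet with periodic schedules at every scale. Our second algorithm, \bexp, is for long windows. It keeps an arm in the bucket with probability inversely proportional to the arm's estimated deficit.

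\subsection{Related work}

Impairment with i.i.d.\ rewards is studied by \citet{at18,at20}. Tallying bandits \citep{mls22,mils23} allow more general dependence on recent counts, with reward functions that do not change over time. When repeating one arm is optimal, \citet{mils23} obtain nearly tight regret that is additive in $K$ times the memory length. Like them, we charge the learner for all reward lost while warming up an arm. The analysis of \citet{at18} charges each play only its suboptimality gap, which is why its bounds can fall below $Kd$.

The closest techniques come from switching costs. The principle that gains from reacting within a phase can pay for the variance of the estimates is due to \citet{ccce26}, who use it to classify feedback graphs. Their $\sqrt T$ rate requires actions that reveal two losses at once, and \citet{slj22} likewise obtain $\sqrt T$ from access to two arms per round. Our learner sees at most one reward per round. \citet{gan26} applies a similar cancellation to ordinary bandits, comparing quadratic forms in the Fourier domain, and finds the exact logarithmic factor in the $T^{2/3}$ rate. We also use log-barrier mirror descent \citep{flls16} and a relative reward estimate from dueling bandits \citep{guc15}. Our $T^{2/3}$ lower bounds build on the multi-scale random walk of \citet{ddkp14}, with clipping handled round by round as in \citet{gan26}.

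\section{Problem Definition}

There are $K\ge2$ arms, $T\ge4$ rounds and a memory parameter $N\ge1$. An adversary fixes a table of rewards $r_t(j)\in[0,1]$ in advance. In round $t$ the learner plays an arm $J_t$. The \emph{window} of this play consists of the $W=N+1$ rounds $t-N,\dots,t$, and its \emph{count} is the number of plays of $J_t$ in the window. No arm is played before round $1$.

The thresholds $d_{t,j}\in\{0,\dots,N\}$ are independent, with unknown laws that depend only on $j$. A play is \emph{accrued} if its count is at least $d_{t,J_t}$, and \emph{forfeited} otherwise. The learner is told which occurred. It receives $X_t=r_t(J_t)$ in the first case and $X_t=0$ in the second. The regret is
\[
R_T=\max_j\sum_{t=1}^T r_t(j)-\E\sum_{t=1}^T X_t .
\]
Let $\Vs(d)$ be the infimum over learners of the supremum of $R_T$ over all tables and all threshold laws supported on $\{0,\dots,d\}$. Define $\Vm(\mu)$ in the same way for laws with mean at most $\mu$. The learner knows $K,T,N$, and $d$ or $\mu$.

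One can also impair the benchmark arm, as \citet{at18} do. This lowers $R_T$ by at most $d$ (or $\mu$). For $T\ge2d$ (or $T\ge2\mu$) it changes the minimax values only by constant factors. Indeed, only one arm can reach count $d$ by round $2d-1$, so rewarding a random arm in rounds $d,\dots,2d-1$ already forces regret $d/2$.\\

\noindent\textbf{Notation}: Let $\Lambda=\lceil\log_2T\rceil$. The letters $c,C$ and the symbols $O,\Omega$ stand for absolute constants. The symbols $\widetilde O,\widetilde\Theta$ also hide absolute powers of $\Lambda$. We use the following facts.
\begin{itemize}
\item[(F1)] If thresholds have mean at most $\mu$, an arm forfeits at most $\mu$ plays in expectation in any $W$ consecutive rounds. The same holds in an uninterrupted run of any length. This is because its $k$th play there is forfeited with probability at most $\Prob(d_{t,j}>k)$.
\item[(F2)] Every ordinary bandit learner has regret at least $\frac1{20}\min\{T,\sqrt{KT}\}$ on some table \citep{acfs02}. This remains true under any threshold law, since an ordinary learner can simulate the impairment.
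\item[(F3)] For losses in $[0,1]$ that may depend on past plays, EXP3 has expected loss at most $\sqrt{2KT\log K}$ above the expected loss of each fixed arm \citep[Theorem 3.1]{bc12}.
\item[(F4)] Suppose a martingale starts at $0$, has increments at most $b$, and has total conditional variance at most $v$. Then it ever reaches $a>0$ with probability at most $\exp(-\frac{a^2/2}{v+ab/3})$ \citep{f75}.
\end{itemize}

\section{Impairment with Known Support}\label{sec:supp}

\begin{theorem}\label{thm:supp}
For all $K\ge2$, $T\ge4$ and $1\le d\le N$,
\[
\Vs(d)=\widetilde\Theta\left(\min\left\{T,\ \sqrt{KT}+Kd\sqrt{1+\frac{T}{W+Kd}}+\big(K(2d-W)_+\big)^{1/3}T^{2/3}\right\}\right).
\]
\end{theorem}

\begin{corollary}\label{cor:law}
Fix $K$, $N$ and any threshold law, shared by all arms, whose largest possible value is $d\ge1$. As $T\to\infty$, the minimax regret is $\widetilde\Theta(\sqrt T)$ if $2d\le N+1$, and $\widetilde\Theta(T^{2/3})$ otherwise. Here the constants depend on $K$, $N$ and the law.
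\end{corollary}

In this section a play is \emph{warm} if its count is at least $d$, and \emph{cold} otherwise. Warm plays are always accrued. We write $s=2d-W$. We first analyze the two algorithms, then prove the lower bounds, and combine them at the end of the section.

\subsection{Buckets of Two Arms}\label{sec:pair}

\noindent\textbf{Notation}: Let $\bar d\ge1$ be an integer bound on the mean thresholds. In this section $\bar d=d$. A \emph{phase} consists of $3\bar d$ preparatory rounds followed by $M$ \emph{blocks} of $\ell$ rounds. Its bucket holds two arms, labeled $+$ and $-$. They may coincide, which only raises counts. Let $\sigma_t\in\{\pm1\}$ be the label played, $x_t=r_t(+)-r_t(-)$ and $x(B)=\sum_{t\in B}x_t$. Then
\begin{equation}\label{eq:split}
r_t(\sigma_t)=\tfrac12\big(r_t(+)+r_t(-)\big)+\tfrac12\sigma_tx_t .
\end{equation}
The \emph{gain} of a procedure is $\E\sum_t\sigma_tx_t$, summed over the phase.

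Given $\ell_{\max}\in[4\bar d,\infty]$, call $(\ell,M)$ \emph{admissible} if $\ell$ is a power of two in $[2\bar d,\ell_{\max}]$, and either $M=1$ or $\ell>\ell_{\max}/2$. A \emph{pair routine} with \emph{reach} $\ell_{\max}$ and \emph{factor} $\kappa\ge1$ consists of two procedures, $\meas(B)$ and $\bet(B)$. They are defined for every block $B$ of an admissible phase within the horizon, and each chooses the signs for the whole phase. For every pair of arms, table and earlier history, we require:
\begin{itemize}
\item[(P1)] Each procedure forfeits $O(\bar d)$ plays in expectation.
\item[(P2)] $\meas(B)$ draws its signs independently of the arms and rewards. It returns a number $Z_B$ with $|Z_B|\le2\ell$, and $\sum_B|\E Z_B-x(B)|=O(\bar d)$.
\item[(P3)] The gain $\Gamma_B$ of $\bet(B)$ satisfies $\E Z_B^2\le\kappa\ell\,(\Gamma_B+O(\bar d))$.
\end{itemize}
Algorithm~\ref{alg:pair} uses the divergence $D(u,p)=\sum_i\big(u_i/p_i-1-\log(u_i/p_i)\big)$.

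\begin{algorithm}[h]
\textbf{Input:} a pair routine and admissible $(\ell,M)$.\\
\textbf{Initialization:} $p_1$ uniform on the arms, $\eta=1/(8\kappa M^2\ell)$.\\
\For{each phase $m$ that fits in the horizon}{
Draw arms $I,I'$ independently from $p_m$ and label them $+,-$.\\
Draw a uniform block $B$ and a fair coin.\\
On heads, run $\meas(B)$ and set $g_m=(2MZ_B/p_{m,I})\,e_I$.\\
On tails, run $\bet(B)$ and set $g_m=0$.\\
Let $p_{m+1}$ maximize $\eta\ip{p}{g_m}-D(p,p_m)$ over the simplex.
}
Play arbitrarily in the remaining rounds.
\caption{\pomd}\label{alg:pair}
\end{algorithm}

\begin{lemma}\label{lem:outer}
For a suitable admissible $(\ell,M)$, \pomd{} has regret
\[
O\Big(\sqrt{\kappa\Lambda K\bar dT}+\big(\kappa\Lambda K\bar d^{\,2}/\ell_{\max}\big)^{1/3}T^{2/3}\Big).
\]
\end{lemma}

\begin{proof}
Let $j$ be the best arm and $u=(1-1/T)e_j+p_1/T$, so that $D(u,p_1)\le K\Lambda$. The optimality condition for $p_{m+1}$ gives
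\[
\eta\ip{u-p_m}{g_m}=D(u,p_m)-D(u,p_{m+1})+\big[\eta\ip{p_{m+1}-p_m}{g_m}-D(p_{m+1},p_m)\big].
\]
For $|a|\le1/2$ we have $\max_{z>0}\{a(z-1)-(z-1-\log z)\}=-a-\log(1-a)\le a^2$. Apply this to each coordinate of the bracket with $a=\eta p_{m,i}g_{m,i}$, which (P2) allows. Summing over phases,
\begin{equation}\label{eq:omd}
\sum_m\ip{u-p_m}{g_m}\le\frac{K\Lambda}{\eta}+\eta\sum_{m,i}p_{m,i}^2g_{m,i}^2 .
\end{equation}

Condition on the history before phase $m$. Let $G_m$ be the vector of total rewards over its blocks, and let $\bar\Gamma_m$ be the average of $\Gamma_B$ over $I,I',B$. By (P2) and (P3),
\[
\big|\E g_{m,i}-G_{m,i}+\ip{p_m}{G_m}\big|=O(\bar d),\qquad
\eta\,\E\sum_ip_{m,i}^2g_{m,i}^2=2\eta M^2\,\E Z_B^2\le\tfrac14\bar\Gamma_m+O(\bar d).
\]
The average gain of \meas{} is zero, because $I$ and $I'$ are exchangeable. So by \eqref{eq:split} and (P1), the expected reward of the phase is at least $\ip{p_m}{G_m}+\frac14\bar\Gamma_m-O(\bar d)$. The two terms $\frac14\bar\Gamma_m$ cancel when we take expectations in \eqref{eq:omd}. Adding the preparatory and leftover rounds gives
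\[
R_T=O\big(\kappa\Lambda KM^2\ell+\bar dT/(M\ell)+\bar d\big).
\]
Put $\ell_0=\sqrt{\bar dT/(\kappa\Lambda K)}$. If $\ell_0<4\bar d$, the claim follows from $R_T\le T$. Otherwise let $\ell$ be the largest power of two not exceeding $\min\{\ell_0,\ell_{\max}\}$. Take $M=1$ if $\ell_0\le\ell_{\max}$, and $M=\lceil(\ell_0/\ell)^{2/3}\rceil$ otherwise.
\end{proof}

The following bet is available for every window length.

\begin{lemma}\label{lem:coarse}
For each block $B$ there is a procedure, the \emph{coarse bet}, that satisfies (P1) and whose gain $\Gamma^0$ satisfies $x(B)^2\le2\Lambda\ell(\Gamma^0+2\bar d)$.
\end{lemma}

\begin{proof}
Draw $a$ uniformly from $\{1,2,4,\dots,\ell/2\}$. Then draw one of the $\ell/(2a)$ dyadic subintervals of $B$ of length $2a$ uniformly, and call its halves $H,H'$. Play a fair random sign $\theta$ from the start of the phase to the end of $H$. Throughout $H'$ play a single random sign with conditional mean $f=\frac\theta a\sum_{t\in H}X_t$. Finish the phase with a fresh fair sign. There are at most three runs, so (P1) follows from (F1).

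Replacing $X_t$ by $r_t(\theta)$ in $f$ changes the gain by at most $\bar d$, again by (F1). After this replacement, the mean of $f$ given $H$ is $x(H)/(2a)$. Any two rounds of $B$ are separated by exactly one pair $(H,H')$. Therefore
\[
\Gamma^0+\bar d\ \ge\ \frac1{\ell\log_2\ell}\sum_{(H,H')}x(H)x(H')=\frac{x(B)^2-\sum_{t\in B}x_t^2}{2\ell\log_2\ell}.
\]
Now use $\sum_{t\in B}x_t^2\le\ell$.
\end{proof}

\begin{lemma}\label{lem:wide}
If $W\ge2d$, there is a pair routine with infinite reach and $\kappa=O(\Lambda)$.
\end{lemma}

\begin{proof}
Cut the phase into frames of $2d$ rounds, aligned with the start of $B$. In each frame, \meas{} alternates the two signs, starting from an independent fair sign. Any $2d$ consecutive rounds of the phase consist of $a$ rounds of one frame and $2d-a$ rounds of the next, for some $0\le a<2d$. The last sign played occurs at least $\lfloor a/2\rfloor+\lceil(2d-a)/2\rceil=d$ times among them. So all plays after the first $2d$ are warm. Return
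\[
Z_B=2\sum_{t\in B}\sigma_tr_t(\sigma_t)=x(B)+\sum_{t\in B}\sigma_t\big(r_t(+)+r_t(-)\big).
\]
Each frame meets $B$ in an even number $k\le2d$ of rounds. It adds to the last sum an independent centered term of size at most $k$. Thus $\E Z_B=x(B)$ and $\E Z_B^2\le x(B)^2+2d\ell$. The coarse bet gives (P3).
\end{proof}

Lemmas~\ref{lem:outer} and~\ref{lem:wide} already give regret $O(\Lambda\sqrt{KdT})$ whenever $W\ge2d$.

\subsection{Short Windows}

When $s\ge1$, moving between two arms is no longer free. The next lemma shows that its effective price in Lemma~\ref{lem:outer} is only $d^2/\ell_{\max}\le s$, even though warming up a new arm takes $d$ plays.

\begin{lemma}\label{lem:narrow}
If $s\ge1$, there is a pair routine with reach $d^2/\min\{s,d/4\}$ and $\kappa=O(\Lambda^2)$.
\end{lemma}

\begin{proof}
If $s>d/4$, let both procedures play one fair sign $\theta$ throughout, and set $Z_B=2\theta\sum_{t\in B}X_t$. Then $\E Z_B=x(B)$, $\Gamma_B=0$ and $Z_B^2\le16d\ell$, which suffices.

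Now assume $s\le d/4$, so that $2d\le\ell\le d^2/s$. Put
\[
h=d-s,\qquad P=2h=W-s,\qquad\alpha=s/h .
\]
Within this proof, $r_t(\pm)$ and $x_t$ are set to zero outside $B$. This does not affect gains, because our bets play signs of mean zero outside $B$. All norms are Euclidean.\\

\noindent\textbf{Step 1: the measurement.} Draw $\nu$ uniformly from $[1/P,(1+\alpha)/P]$ and $U$ uniformly from $[0,1)$. Let $t_j=\lfloor(U+j/2)/\nu\rfloor$ for $j\in\mathbb Z$. Consider the wave that has sign $(-1)^j$ on the run $(t_{j-1},t_j]$. Follow it on $B$ and on the $3d$ rounds before $B$, and play $+$ elsewhere.

All runs have length in $[h-s,h]$, and $h-s=d-2s\ge d/2\ge2s$. Take the $k$th play of a run that meets $B$. If the previous run has length $h_1$ and the one before it has length $h_2$, the count of this play is at least $\min\{k+h_2,W-h_1\}$. This is at least $d$ when $k\ge2s$. So the phase has $O(d+s\ell/d)=O(d)$ cold plays.

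In particular, within $B$, the last play and the $2s$th play of every run are warm. Let $y_t=r_t(+)-r_{t+2s}(-)$. The learner can therefore compute
\[
Z_B=\frac1\nu\sum_{j\in\mathbb Z}y_{t_{2j}},\qquad\text{and}\qquad |Z_B|\le\ell+2s+P\le2\ell .
\]
Extend $y$ to the step function $t\mapsto y_{\lfloor t\rfloor}$, and let $\hat y(\xi)=\int y_{\lfloor t\rfloor}e^{-2\pi \mathrm{i}\xi t}dt$. For fixed $\nu$, the $k$th Fourier coefficient of $U\mapsto Z_B$ is $\hat y(k\nu)$. Hence $\E Z_B=\hat y(0)=x(B)$, which proves (P2). By Parseval's identity,
\begin{equation}\label{eq:parseval}
\E Z_B^2=x(B)^2+2\sum_{k\ge1}\frac{P}{k\alpha}\int_{\Xi_k}|\hat y(\xi)|^2d\xi,\qquad \Xi_k=\Big[\frac kP,\frac{(1+\alpha)k}P\Big].
\end{equation}

\noindent\textbf{Step 2: the second moment.} First consider the indices with $k\alpha>1/16$. If $k_0$ is the least of them with $\xi\in\Xi_{k_0}$, then all others whose band contains $\xi$ lie in $[k_0,(1+\alpha)k_0]$. Their weights $P/(k\alpha)$ add up to at most $(k_0\alpha+1)P/(k_0\alpha)\le17P$. So these indices contribute $O(P\|y\|^2)=O(d\ell)$ to \eqref{eq:parseval}.

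Assign each remaining $k$ to the power of two $w$ with $1/32<k\alpha w\le1/16$. Then $1\le w\le1/(16\alpha)$. For such a \emph{scale} $w$, put $b=ws\le h/16$ and define
\[
(\mathsf F_wy)_\tau=\frac1{wb}\sum_{j=0}^{w-1}\sum_{i=0}^{b-1}y_{\tau+jP+i}.
\]
Let $k$ be assigned to $w$ and $\xi\in\Xi_k$. For the indices $i,j$ in this sum, $\xi jP\in jk+[0,1/16]$ and $0\le\xi i\le kb/h\le1/16$. So the Fourier multiplier of $\mathsf F_w$ has modulus at least $\cos(\pi/8)$ at $\xi$. These bands are disjoint and have weight at most $32wP$. By Plancherel's theorem, scale $w$ contributes $O(wP\|\mathsf F_wy\|^2)$.

We have $y_t-x_t=r_t(-)-r_{t+2s}(-)$. The kernel of $\mathsf F_w$ and its shift by $2s$ differ in total absolute value by at most $4s/b=4/w$. Thus $\|\mathsf F_w(y-x)\|\le4\sqrt\ell/w$. Since also $\|\mathsf F_1x\|^2\le\ell$, we obtain
\begin{equation}\label{eq:moment}
\E Z_B^2\le x(B)^2+Cd\ell+Cd\sum_{w\ge2}w\|\mathsf F_wx\|^2 .
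\end{equation}
The coarse bet pays for the first term. It remains to find a bet for each scale $w\ge2$.\\

\noindent\textbf{Step 3: cheap schedules.} Call a pattern in $\{\pm1\}^P$ \emph{balanced} if it has $h$ entries of each sign. Suppose such a pattern is repeated. After the first $W$ rounds, the $s$th and later plays of every run have count at least $s+h=d$. So from then on each run has fewer than $s$ cold plays.

Let $f\in[-1,1]^P$ be constant on each of $n'$ intervals that partition its coordinates. We claim that there is a random pattern with mean $f/3$ that is either constant, or balanced with at most $3n'$ runs. Let $\bar f$ be the average of $f$. With probability $1/3$, use a constant sign with mean $\bar f$. Otherwise aim for the mean $(f-\bar f)/2$. This prescribes an expected number of plus signs in each interval, and these numbers add up to $h$. Add one uniform variable on $[0,1)$ to all their partial sums, round down, and take differences. This rounds each number up or down, preserves its mean, and keeps the total $h$. In each interval, put the plus signs on a uniformly rotated cyclic subinterval. This proves the claim.\\

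\noindent\textbf{Step 4: the bet at scale $w$.} Let $z_\tau=\frac1b\sum_{i=0}^{b-1}x_{\tau+i}$. For $a\in\{1,2,4,\dots,w/2\}$, put
\[
\Sigma_a=\sum_{\tau\in\mathbb Z}\Big(\sum_{j=1}^az_{\tau-jP}\Big)\Big(\sum_{j=0}^{a-1}z_{\tau+jP}\Big).
\]
Expand $(\sum_{j<w}z_{\tau+jP})^2$ over dyadic pairs as in Lemma~\ref{lem:coarse}, and sum over $\tau$. There are $w/(2a)$ pairs with halves of length $a$, so
\begin{equation}\label{eq:dyadic}
w\|\mathsf F_wx\|^2=\|z\|^2+\sum_a\Sigma_a/a .
\end{equation}

Draw $a$ and $\tau\in B$ uniformly, and play a fair sign $\theta$ in all rounds before $\tau$. Let $n=\lfloor P/b\rfloor$. For $0\le k<n$, \emph{cell} $k$ is $[\tau+kb,\tau+(k+1)b)$. Let $f_k$ be $\theta$ times the average of $r_t(\theta)$ over the translates of cell $k$ by $-P,\dots,-aP$. These values are known before round $\tau$. Let $f$ equal $f_k$ on cell $k$ and zero on the rest of $[\tau,\tau+P)$. Draw a pattern for $f$ by Step 3 and repeat it on $[\tau,\tau+aP)\cap B$. Finish the phase with a fresh fair sign. The number of cold plays is $O(d+ans)=O(d)$, so (P1) holds.

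Given $a$ and $\tau$, the gain is
\[
\frac b{6a}\sum_{k=0}^{n-1}\Big(\sum_{j=1}^az_{\tau+kb-jP}\Big)\Big(\sum_{j=0}^{a-1}z_{\tau+kb+jP}\Big).
\]
The first factor involves only rounds before $\tau$, and the second only rounds from $\tau$ on. So the expression vanishes for $\tau\notin B$, and its sum over $\tau\in B$ equals $nb\Sigma_a/(6a)$. By \eqref{eq:dyadic}, the gain of this bet is
\[
\Gamma^w=\frac{nb}{6\ell\log_2w}\big(w\|\mathsf F_wx\|^2-\|z\|^2\big).
\]
Since $P/2\le nb\le P$ and $\|z\|^2\le\ell$, we get $dw\|\mathsf F_wx\|^2\le C\Lambda\ell(\Gamma^w+d)$.

Finally, let $\bet(B)$ choose uniformly among the coarse bet and the at most $\Lambda$ bets just defined. Then \eqref{eq:moment} and Lemma~\ref{lem:coarse} give $\E Z_B^2\le C\Lambda^2\ell(\Gamma_B+3d)$, which is (P3).
\end{proof}

\subsection{Long Windows}

When all arms fit in the window, an arm stays warm if it is played with a small probability $\delta$. Doing this for every arm at all times could cost $K\delta T$. Algorithm~\ref{alg:long} instead tracks an estimated deficit $D_i$ for each arm. Arms with small deficit are always in the bucket and determine a baseline distribution $b_t$. The other arms enter the bucket at random. In this subsection we assume $192K(d+\Lambda)\le W\le T$ and set
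\[
\delta=\frac{32(d+\Lambda)}W,\qquad L=\lceil\sqrt{TW}\rceil,\qquad A=8L,\qquad\eta=\frac\Lambda{\sqrt{KT}} .
\]
Let $\phi(z)$ be $1-2z/A$ clipped to $[1/2,3/2]$. Note that $K\delta\le1/6$, $W\le L\le T$, $\eta\le1$ and $\eta A\ge8\Lambda$. In the algorithm, $\delta\le w_t(i)\le3\delta$ on $\mathcal B$, so $p_t(i)\ge a_t(i)$ there.

\begin{algorithm}[h]
\textbf{Initialization:} $D_i=0$ for all arms $i$.\\
\For{each phase (the last one is cut off at round $T$)}{
Set $\mathcal H=\{i:D_i\le A\}$, $q_i=A/\max\{A,D_i\}$ and $S_i=0$.\\
Put each arm $i$ in the bucket $\mathcal B$ independently with probability $q_i$.\\
\emph{Warm-up:} play each of the $K$ arms $d$ times.\\
\For{each of the next $L$ rounds $t$, called main rounds}{
Let $b_t$ be the distribution on $\mathcal H$ proportional to $e^{-\eta(D_i+S_i)}$.\\
Set $w_t(i)=2\delta\phi(S_i)\ind[i\in\mathcal B]$ and $a_t(i)=b_t(i)/2+\delta$.\\
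Play $J_t\sim p_t=(1-\sum_iw_t(i))\,b_t+w_t$.\\
\emph{Record} the play with probability $a_t(J_t)/p_t(J_t)$.\\
Set $\hat z_t(i)=(1-r_t(i))/a_t(i)$ if a play of $i$ is recorded, and $0$ otherwise.\\
For $i\in\mathcal B$, add $\hat y_t(i)=\hat z_t(i)-\ip{b_t}{\hat z_t}$ to $S_i$.
}
Add $S_i/q_i$ to $D_i$ for all $i$.
}
\caption{\bexp}\label{alg:long}
\end{algorithm}

\begin{lemma}\label{lem:long}
\bexp{} has regret $O\big(\Lambda^{3/2}\sqrt{KT}+\Lambda Kd\sqrt{T/W}\big)$.
\end{lemma}

\begin{proof}
We analyze the ideal run in which every main play is accrued. The window of a main round contains either the whole warm-up or at least $W/2$ earlier main rounds of the same phase. In each of those rounds, each arm of $\mathcal B$ is played with conditional probability at least $\delta$. By a Chernoff bound, the probability that any main play is cold is at most $KTe^{-7\Lambda}$. So passing to the ideal run changes the regret by $O(1)$. There are at most $2T/L$ phases, so the warm-ups cost $O(KdT/L)$.

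Put $y_t(i)=\ip{b_t}{r_t}-r_t(i)$. The regret against arm $j$ on the main rounds is
\begin{equation}\label{eq:decomp}
-\E\sum_ty_t(j)+\sum_i\E\sum_tw_t(i)y_t(i).
\end{equation}
For $i\in\mathcal B$, the estimate $\hat y_t(i)$ has conditional mean $y_t(i)$. Since $0\le\ip{b_t}{\hat z_t}\le2$, it has size at most $1/\delta$ and conditional second moment at most $2/\delta$. Let $\mathcal E_i$ be the event that $|S_i|$ exceeds $A/4=2L$ at some time in a given phase. By (F4), $\Prob(\mathcal E_i\mid i\in\mathcal B)\le2e^{-3\delta L/16}\le2T^{-6}$. We always have $|S_i|\le T^2$, and $\Prob(i\in\mathcal B)=q_i$. So at the end of the phase,
\begin{equation}\label{eq:bad}
\E\big[(1+|S_i|/q_i)\,\ind[\mathcal E_i]\big]\le4T^{-4}.
\end{equation}

\noindent\textbf{Step 1: the deficits are unbiased.} The vector $(S_i)_{i\in\mathcal H}$ changes only when a play of some $i\in\mathcal H$ is recorded. This has probability $a_t(i)$, whatever $\mathcal B$ is. So, given the earlier phases, the sequence $(b_t)$ in a phase is independent of $\mathcal B$. Hence $\E[S_j/q_j]=\E\sum_ty_t(j)$ over that phase. The first term of \eqref{eq:decomp} therefore equals $-\E D_j$, for the final value of $D_j$.\\

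\noindent\textbf{Step 2: the baseline.} Let $V=\sum_{i\in\mathcal H}e^{-\eta(D_i+S_i)}$, which starts at $K$. A main round multiplies $V$ by $\sum_ib_t(i)e^{-\eta\hat y_t(i)}$. This factor is at least $1$ by Jensen's inequality. An arm that leaves $\mathcal H$ removes at most $e^{-\eta A}\le T^{-8}$ from $V$. Thus $V\ge1$ throughout, and $\mathcal H$ is never empty.

Since $\hat z_t\ge0$, the logarithm of the same factor is at most $\frac{\eta^2}2\sum_ib_t(i)\hat z_t(i)^2$. Its expectation is at most $\eta^2K$. At the end of a phase, $\log V$ grows by at most $\sum_{i\notin\mathcal H}\log(1+e^{-\eta D_i'})$, where $D_i'=D_i+S_i/q_i$ is the new deficit. For $i\notin\mathcal H$, outside $\mathcal E_i$, we have $D_i'=D_i(1+S_i/A)\ge3A/4$, so the term is at most $T^{-6}$. On $\mathcal E_i$ it is at most $1+|S_i|/q_i$. By \eqref{eq:bad}, the final $V$ satisfies $\E\log V\le\log K+\eta^2KT+1$. Moreover $-\eta D_j\le\log V$ at the end, whether or not $j\in\mathcal H$. So the first term of \eqref{eq:decomp} is $O(\Lambda\sqrt{KT})$.\\

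\noindent\textbf{Step 3: the cost of keeping an arm warm.} Let $G(z)=\int_0^z\phi$. Since $\phi$ is $2/A$-Lipschitz, $\phi(z)y\le G(z+y)-G(z)+y^2/A$. Summing over one phase,
\[
\E\sum_tw_t(i)y_t(i)\le2\delta\,\E G(S_i)+\tfrac12 .
\]
Define the concave function $\Psi(z)=z$ for $z\le A$ and $\Psi(z)=A+A\log(z/A)$ for $z>A$. Outside $\mathcal E_i$,
\[
G(S_i)=S_i-S_i^2/A\le\Psi(D_i')-\Psi(D_i).
\]
If $D_i\le A$, this holds because $q_i=\Psi'(D_i)=1$ and $\Psi'$ is $1/A$-Lipschitz. If $D_i>A$, the right side is at least $A\log(1+S_i/A)$, and $|S_i|\le A/4$. On $\mathcal E_i$, the quantity $G(S_i)$ exceeds $\Psi(D_i')-\Psi(D_i)$ by at most $3|S_i|/q_i$, which \eqref{eq:bad} controls.

The increments of $\Psi$ telescope over the phases. By Step 1, the final deficit has mean at most $T$. Jensen's inequality then gives $\E\Psi(D_i)\le\Psi(T)\le A(1+\Lambda)$. So the second term of \eqref{eq:decomp} is
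\[
O(K\delta A\Lambda+KT/L)=O\big(\Lambda K(d+\Lambda)\sqrt{T/W}\big).
\]
The lemma follows because $W\ge K\Lambda$.
\end{proof}

\subsection{Lower Bounds}

The first argument shows that every arm has to be revisited regularly. For $\ell\le T$, define the \emph{base table} by $r_t(1)=1/2$ and $r_t(i)=1/2-\Delta$ for $i\ne1$, where $\Delta=\ell/(8T)$. On this table every round has nonnegative regret. A forfeited play costs $1/2$, and a play of $i\ne1$ costs at least $\Delta$.

\begin{lemma}\label{lem:visit}
Suppose all thresholds are at least $d$, and a learner has regret at most $\ell/8$ on every table. Then on the base table, for each $i\ne1$ and each interval $B$ of $\ell$ rounds, it makes a warm play of $i$ in $B$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Call this probability $q$. Raise the reward of $i$ to $1$ on $B$. The two runs agree until the first warm play of $i$ in $B$, so the learner now earns at most $T/2+q\ell/2$ in expectation. Arm $i$ earns at least $T/2+3\ell/8$. Hence $q\ge1/2$.
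\end{proof}

\begin{lemma}\label{lem:sqrtlower}
If $d\ge2$, then $\Vs(d)\ge c\min\big\{T,Kd\sqrt{1+T/(W+Kd)}\big\}$.
\end{lemma}

\begin{proof}
Let all thresholds equal $d$. The first warm play of an arm follows $d-1$ cold ones. So Lemma~\ref{lem:visit} with $\ell=T$ gives regret at least $\min\{T/8,(K-1)(d-1)/4\}$. This suffices if $T<16(W+Kd)$.

Otherwise take $\ell=\lceil\sqrt{T(W+Kd)}\rceil\in[W,T/2]$. Form $\lfloor T/(2\ell)\rfloor$ disjoint pairs of consecutive intervals $B^-,B$ of length $\ell$. Suppose $i\ne1$ has a warm play in $B$.

\textbf{Case (a)} \textit{Every window inside $B^-$ has at least $d/2$ plays of $i$.} Then there are at least $\ell d/(4W)$ such plays. On the base table they cost at least $\ell^2d/(32TW)\ge d/32$.

\textbf{Case (b)} \textit{Some window inside $B^-$ has fewer.} Then the next $\lceil(d-1)/2\rceil$ plays of $i$ are cold, and they precede its warm play in $B$. They cost at least $d/8$.

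By Lemma~\ref{lem:visit}, the regret is at least $c\min\{\ell,KdT/\ell\}=cKdT/\ell$.
\end{proof}

The next lemma extends the bound of \citet{ddkp14}, which is the case $m=1$. It charges a learner only for departures from an $m$-periodic schedule. For an ordinary bandit learner with plays $I_1,\dots,I_n$, put $I_t=0$ for $t\le0$ and $\Sw_m=\#\{1\le t\le n:I_t\ne I_{t-m}\}$. Let $\Reg(g)$ be its regret on a table $g$.

\begin{lemma}\label{lem:walk}
Let $K\le n\le T$ and $m\ge1$. For every learner, some table $g$ satisfies $\Reg(g)+\E\Sw_m\ge cK^{1/3}(n/\Lambda)^{2/3}$.
\end{lemma}

\begin{proof}
Define the parent of $t$ as $t'=t-m2^v$, where $2^v$ is the largest power of two dividing $\lceil t/m\rceil$. Let $V_t=0$ for $t\le0$ and $V_t=V_{t'}+\zeta_t$ otherwise. The $\zeta_t$ are independent centered Gaussians of variance $1/(1024\Lambda)$. Each $V_t$ is a sum of at most $2\Lambda$ of them, so $\Prob(|V_t|>1/8)\le1/8$.

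Fix $\epsilon\le1/8$. Under the law $Q_i$, for $0\le i\le K$, let $g_t(j)$ be $1/2+V_t+\epsilon\ind[j=i]$ clipped to $[1/4,3/4]$. We show the learner $\Theta_t=V_t+\epsilon\ind[I_t=i]$, which determines its reward. All divergences below are between the laws of its plays and observations.\\

\noindent\textbf{Step 1.} Given the past, $\Theta_t$ is Gaussian with mean $\Theta_{t'}+\epsilon(\ind[I_t=i]-\ind[I_{t'}=i])$ under $Q_i$, $i\ge1$. Under $Q_0$ its mean is $\Theta_{t'}$. Here $\Theta_{t'}=0$ if $t'\le0$. The means differ for at most two values of $i$, and only if $I_t\ne I_{t'}$. In that case some $t_0\in(t',t]$ with $t_0\equiv t\pmod m$ is counted by $\Sw_m$. A given $t_0$ serves at most one $t$ for each $v$. By the chain rule,
\[
\sum_{i=1}^K\KL(Q_0\|Q_i)\le2^{11}\Lambda^2\epsilon^2\,\E_0\Sw_m .
\]

\noindent\textbf{Step 2.} Suppose the left side is at most $K/8$. By Pinsker's inequality, the average over $i$ of $Q_i(I_t=i)$ is at most $1/K+1/4\le3/4$. Under $Q_i$, the difference $g_t(i)-g_t(I_t)$ is nonnegative. It equals $\epsilon$ if $I_t\ne i$ and $|V_t|\le1/8$. So $\E_i\sum_t(g_t(i)-g_t(I_t))\ge\epsilon n/8$ for some $i$.

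Take $\epsilon=(K/(2^{14}\Lambda^2n))^{1/3}$. Either Step 2 applies, or $\E_0\Sw_m\ge\epsilon n$ while the regret under $Q_0$ is zero. In both cases some realization of $g$ has the stated property.
\end{proof}

\begin{lemma}\label{lem:cubelower}
If $s\ge1$ and $T\ge Kd$, then $\Vs(d)\ge c(Ks)^{1/3}(T/\Lambda)^{2/3}-d$.
\end{lemma}

\begin{proof}
\textbf{Case (a)} \textit{$s\ge2$.} Let all thresholds equal $d$, and put $u=s-1<d$. If two different arms have warm plays, the union of their windows contains at least $2d$ rounds. So these plays are at least $s$ rounds apart. Cut time into $n=\lfloor T/u\rfloor$ groups of $u$ rounds. Use the rewards $(1+g_k)/2$ in group $k$, and zero in the leftover rounds.

At most one arm has a warm play in group $k$. Call it $I_k$. If there is none, keep the previous arm, starting from arm $1$. This arm is determined before any reward of group $k$ is seen, so $(I_k)$ is an ordinary bandit learner. There are at least $u(\Sw_1-2)$ cold plays, and each loses at least $1/2$ relative to $I_k$. Hence $R_T\ge\frac u2(\Reg(g)+\E\Sw_1-2)$. Apply Lemma~\ref{lem:walk}.

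\textbf{Case (b)} \textit{$s=1$.} We argue for any $s\ge1$ and any law with $\Prob(d_{t,j}=d)=p>0$. For $t>N$, let $\Phi_t\in[0,N]$ be the largest number of plays of one arm in rounds $t-N,\dots,t-1$. If the play at $t$ is warm, then $J_t$ has at least $d-1\ge N/2$ of those plays, so it attains the maximum. Consequently a warm play with $J_t\ne J_{t-N}$ raises $\Phi$ by one. A cold play lowers it by at most one, and a play with $J_t=J_{t-N}$ leaves it unchanged. Therefore $\Sw_N\le2N+2\,\#\{\text{cold plays}\}$ for the sequence $(J_t)$.

Use the rewards $r_t=1/2+pg_t/4$, and view $(J_t)$ as an ordinary learner that simulates the thresholds. A cold play forfeits at least $p/2$ in expectation. So
\begin{equation}\label{eq:anylaw}
R_T\ge\tfrac p4\big(\Reg(g)+\E\Sw_N-2N\big).
\end{equation}
Apply Lemma~\ref{lem:walk} with $m=N<2d$ and $p=1$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:supp}:} For $d=1$, the lower bound is (F2). For $d\ge2$, combine (F2) with Lemmas~\ref{lem:sqrtlower} and~\ref{lem:cubelower}. The former lemma covers $T<Kd$ and absorbs the term $-d$ in the latter.

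For the upper bound, let $W'=\min\{W,T\}$. If $W'\ge192K(d+\Lambda)$, run \bexp{} as if the window were $W'$. A play that is warm for $W'$ is warm for $W$, and $T/W'\le1+2T/(W+Kd)$. So Lemma~\ref{lem:long} gives the claim. Otherwise run \pomd. By Lemmas~\ref{lem:outer}, \ref{lem:wide} and~\ref{lem:narrow}, its regret is
\begin{equation}\label{eq:pairbound}
O\big(\Lambda^{3/2}\sqrt{KdT}+\Lambda(Ks_+)^{1/3}T^{2/3}\big).
\end{equation}
In this case $W'=O(\Lambda Kd)$, so $T/(Kd)\le C\Lambda\,(1+T/(W+Kd))$, and the claim follows again.\qed\\

\noindent\textbf{Proof of Corollary~\ref{cor:law}:} The upper bounds follow from \eqref{eq:pairbound}. The lower bounds follow from (F2), and from \eqref{eq:anylaw} with Lemma~\ref{lem:walk}.\qed

\section{Known Expected Impairment}\label{sec:mean}

If only the mean is bounded, a threshold may occasionally be as large as $N$. Each additional arm in the bucket can then cost about $\mu$ per window. Buckets of two arms are still useful, but their reach is limited to one window.

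\begin{theorem}\label{thm:mean}
For all $K\ge2$, $T\ge4$ and $4\le\mu\le N$,
\[
\Vm(\mu)=\widetilde\Theta\left(\min\left\{T,\ \ \sqrt{KT}+K\mu\Big(1+\frac TW\Big),\ \ \sqrt{K\mu T}+\Big(\frac{K\mu^2}W\Big)^{1/3}T^{2/3}\right\}\right).
\]
\end{theorem}

\subsection{Analysis}

The new difficulty is that observations are censored at unknown rates. A schedule with period $W$ keeps the counts constant, and this lets us remove the bias.

\begin{lemma}\label{lem:meanpair}
Let $\bar d=\lceil\mu\rceil$. If $W\ge64\Lambda\bar d$, there is a pair routine with reach $W$ and $\kappa=O(\Lambda)$.
\end{lemma}

\begin{proof}
\meas{} gives an independent fair sign to each residue modulo $W$. It follows these signs on $B$ and on those of the $W$ rounds before $B$ that lie in the phase. It plays $+$ elsewhere. By (F1), (P1) holds.

Since $\ell\le W$, the signs in $B$ are independent. So $Z'=2\sum_{t\in B}\sigma_tr_t(\sigma_t)$ has mean $x(B)$ and variance at most $4\ell$. Let $F\le\ell$ be the number of forfeited plays in $B$, so that $\E F=O(\bar d)$.

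If fewer than $W$ rounds of the phase precede $B$, return $Z_B=2\sum_{t\in B}\sigma_tX_t$. Then $|Z_B-Z'|\le2F$. By admissibility there are at most two such blocks, so their total bias is $O(\bar d)$.

For any other block we have $\ell>W/2$. Let $\bar r_\pm$ be the average reward over the accrued plays of sign $\pm$ in $B$, or zero if there are none. Return $Z_B=\ell(\bar r_+-\bar r_-)$. All plays of one sign in $B$ have the same count. Permuting the residues of $B$ preserves these counts and the law of the signs. So the accrued rounds of a sign form, given their number, a uniform subset of $B$.

Bias therefore arises only when such a subset is empty. With probability at least $1-e^{-\ell/8}$, a given sign occurs at least $\ell/4\ge2\mu$ times in $B$. In that case each of its plays is accrued independently with probability at least $1/2$, by Markov's inequality. So the subset is empty with probability at most $e^{-\ell/8}+2^{-\ell/4}\le2T^{-4}$. This proves (P2).

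In both cases $|Z_B-Z'|\le2|\sum_{t\in B}\sigma_t|+4F$. Hence $\E Z_B^2=O(x(B)^2+\bar d\ell)$, and the coarse bet gives (P3).
\end{proof}

\subsection{Lower Bounds}

In this subsection we assume $K\mu\le T$ and $\Lambda W\le T$. Put $d_0=\lfloor\mu/2\rfloor\ge2$ and $\beta=\mu/(4\Lambda)\le d_0$. Give every arm the threshold law
\[
\Prob(d_{t,j}>k)=
\begin{cases}1,&k<d_0,\\ \beta/k,&d_0\le k<N,\\ 0,&k\ge N.\end{cases}
\]
Its mean is at most $d_0+\beta\Lambda\le\mu$. A play is now \emph{warm} if its count is at least $d_0$. The \emph{price} of a play with count $k$ is $\Prob(d_{t,j}>k)$.

\begin{lemma}\label{lem:price}
Suppose $n$ different arms have warm plays in an interval $B$. Then the plays in $B$ and in the $\Lambda W$ rounds before it have total price at least $\beta(n-1)/6$.
\end{lemma}

\begin{proof}
Call a play \emph{saturated} if its count is at least $N$. Let $n'$ arms have a saturated play in the extended interval. As in Lemma~\ref{lem:cubelower}, saturated plays of different arms are at least $2N-W=N-1$ rounds apart. So there are at least $(n'-1)(N-2)$ unsaturated plays, each of price at least $\beta/N$. Their total price is at least $(n'-1)\beta/2$.

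Now take an arm with a warm play at $t\in B$ and no saturated play in the extended interval. Let $n_k$ be its number of plays in $(t-(k+1)W,t-kW]$. Choose the least $k\ge0$ with $n_{k+1}\le2n_k$. Then $2^kd_0\le n_k\le W$, so $k<\Lambda$. These $n_k$ plays have counts at most $3n_k$, and hence total price at least $\min\{n_k,\beta/3\}=\beta/3$. There are at least $n-n'$ such arms. Average the two bounds.
\end{proof}

Cut time into $n=\lfloor T/\ell\rfloor$ blocks of length $\ell\ge\Lambda W$. Let $\mathcal A_k$ be the set of arms with a warm play in block $k$, and let $\mathcal A_0=\emptyset$. Let $F$ be the expected number of forfeited plays in the blocks. Applying Lemma~\ref{lem:price} to each pair of consecutive blocks gives
\begin{equation}\label{eq:price}
F\ge\frac\beta{18}\,\E\sum_{k=1}^n\big(|\mathcal A_{k-1}\cup\mathcal A_k|-1\big)_+ .
\end{equation}

\begin{lemma}\label{lem:meanvisit}
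$\Vm(\mu)\ge c\Lambda^{-2}\min\{\sqrt{K\mu T},K\mu T/W\}$.
\end{lemma}

\begin{proof}
Take $\ell=\max\{\Lambda W,\lceil\sqrt{K\mu T}\rceil\}$ and consider the base table. Its regret is at least $F/2$. Also, a block with $1\notin\mathcal A_k$ costs at least $\Delta\ell\ge\beta$. We have $|\mathcal A_k\setminus\{1\}|\le(|\mathcal A_k|-1)_++\ind[1\notin\mathcal A_k]$. So by \eqref{eq:price} the regret is at least $c\beta\,\E\sum_k|\mathcal A_k\setminus\{1\}|$. Lemma~\ref{lem:visit}, with $d_0$ in place of $d$, now gives $\Vm(\mu)\ge c\min\{\ell,\beta KT/\ell\}=c\beta KT/\ell$.
\end{proof}

For the $T^{2/3}$ term, we let two arms differ only in rare blocks. Comparing them then yields little information, and too little profit to cover its price.

\begin{lemma}\label{lem:meancube}
Let $\ell=\Lambda W$ and $\rho=\beta/(304\ell)$. If $K\le\rho n$, then
\[
\Vm(\mu)\ge c\Lambda^{-1}(K\mu^2/W)^{1/3}T^{2/3}-\beta .
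\]
\end{lemma}

\begin{proof}
Let $\epsilon=c_0(K\rho^2/n)^{1/3}$ for a small constant $c_0\le1/8$, so that $\epsilon\le\rho/8$. Take $V_k$, $g_k$ and $Q_0,\dots,Q_K$ from the proof of Lemma~\ref{lem:walk} with $m=1$. Let $\bar g_k$ be $1/2+V_k$ clipped to $[1/4,3/4]$. For each block draw a common bit $\bar Y_k$ with mean $\bar g_k$. Independently for each arm $j$, set $Y_k(j)=\bar Y_k$ with probability $1-\rho$. Otherwise let $Y_k(j)$ be a fresh bit with mean
\[
\gamma_k(j)=\bar g_k+\big(g_k(j)-\bar g_k\big)/\rho\in[1/4,7/8].
\]
Thus $Y_k(j)$ has conditional mean $g_k(j)$. Arm $j$ has reward $(1+Y_k(j))/2$ throughout block $k$. Leftover rounds have reward zero.

Call the first warm play of an arm in a block a \emph{query}. Let $I_k$ be the first arm queried in block $k$. If $\mathcal A_k$ is empty, insert a dummy query of arm $1$ at the end of the block. Put $\Sw=\Sw_1+\sum_k(|\mathcal A_k|-1)_+$, where $\Sw_1$ refers to $(I_k)$. A block with $\mathcal A_k=\emptyset$ forfeits $\ell\ge\beta$ plays. Together with \eqref{eq:price}, this gives $\E\Sw\le1+38F/\beta$.\\

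\noindent\textbf{Information.} We enlarge the observations as follows. At the first query, reveal $\Theta_k$ and $Y_k(I_k)$. If a second query is made, reveal $\bar Y_k$. At the second and each later query, reveal the queried bit. Under each $Q_i$, the revealed history determines $V_k$.

The values $\Theta_k$ contribute to the divergences exactly as in Step 1 of Lemma~\ref{lem:walk}. Given $\Theta_k$, the bit $Y_k(I_k)$ has the same law under every $Q_i$. According as this bit is $1$ or $0$, the common bit differs from it with conditional probability
\[
\frac{(1-\bar g_k)\,\rho\,\gamma_k(I_k)}{g_k(I_k)}\qquad\text{or}\qquad\frac{\bar g_k\,\rho\,(1-\gamma_k(I_k))}{1-g_k(I_k)} .
\]
A later bit $Y_k(j)$ differs from $\bar Y_k$ with probability $\rho\gamma_k(j)$ or $\rho(1-\gamma_k(j))$. All these probabilities lie in $[\rho/24,3\rho]$. For a fixed history, they change by $O(\epsilon)$ between $Q_0$ and $Q_i$. They do not change at all unless $i$ is $I_k$ or the arm being queried. Each query after the first therefore adds $O(\epsilon^2/\rho)$ to at most two divergences. Since $1/\rho\ge\Lambda^2$,
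\begin{equation}\label{eq:meankl}
\sum_{i=1}^K\KL(Q_0\|Q_i)\le C\epsilon^2\,\E_0\Sw/\rho .
\end{equation}

\noindent\textbf{Reward.} By the same probabilities, some queried bit in block $k$ differs from $Y_k(I_k)$ with probability at most $4\rho\,\E(|\mathcal A_k|-1)_+$. Only queried arms accrue reward, and each forfeited play loses at least $1/2$. So under every $Q_i$, the expected regret against an arm $j$ is at least
\[
\frac\ell2\,\E\sum_k\big(g_k(j)-g_k(I_k)\big)-2\rho\ell\,\E\Sw+\frac F2\ \ge\ \frac\ell2\,\E\sum_k\big(g_k(j)-g_k(I_k)\big)+2\rho\ell\,\E\Sw-\beta .
\]
If $\E_0\Sw\ge\epsilon n/\rho$, this is at least $2\ell\epsilon n-\beta$ under $Q_0$. Otherwise the right side of \eqref{eq:meankl} is at most $Cc_0^3K\le K/8$. Step 2 of Lemma~\ref{lem:walk} then gives regret at least $\ell\epsilon n/16-\beta$ under some $Q_i$. Finally, $\ell\epsilon n\ge c(K\beta^2/\ell)^{1/3}T^{2/3}$.
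\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:mean}:} We begin with the upper bounds. Run EXP3, reporting the loss $1-X_t$ for an accrued play and $0$ for a forfeited one. The loss that arm $j$ would report never exceeds $1-r_t(j)$. By (F3) and (F1), $R_T\le\sqrt{2KT\log K}+K\mu\lceil T/W\rceil$. We may assume $K\le T$, so this gives the second expression in the theorem. The third follows from Lemmas~\ref{lem:outer} and~\ref{lem:meanpair} if $W\ge64\Lambda\lceil\mu\rceil$. Otherwise $W=O(\Lambda\mu)$, and it follows from \eqref{eq:pairbound} with $d=N$.

For the lower bound, (F2) and Lemma~\ref{lem:sqrtlower} with $d=\lfloor\mu\rfloor$ give
\[
\Vm(\mu)\ge c\min\{T,\sqrt{KT}+K\mu\}.
\]
This suffices if $K\mu>T$ or $\Lambda W>T$. In the remaining case Lemma~\ref{lem:meanvisit} also applies. If $K\le\rho n$, Lemma~\ref{lem:meancube} supplies the last term, and the bound just displayed absorbs $-\beta$. If $K>\rho n$, then $W^2\ge c\mu T/(K\Lambda^3)$. Hence $(K\mu^2/W)^{1/3}T^{2/3}\le C\sqrt{\Lambda K\mu T}$, and the last term is not needed.\qed

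\section{Conclusion}

We have determined the minimax regret of bandits with impairment against an oblivious adversary, up to logarithmic factors, under a bound on either the support or the mean of the thresholds. For a fixed threshold law, the exponent of $T$ is $1/2$ if two arms can be kept warm together with some freedom in their order, and $2/3$ otherwise. The exact logarithmic factors remain open. It is also open whether the same rates hold for rewards that adapt to the learner, whether they can be attained without knowing $d$ or $\mu$, and what the rates are when too much repetition also causes wear-out.

\end{document}
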